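\documentclass[11pt, letterpaper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{thmtools, thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[bookmarks=false]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}

\begin{document}

\title{The Multiplicative Azuma Upper Tail Bound,\\ by Iterating Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiplicative Azuma inequality of Kuszmaul and Qi is a Chernoff-type upper
tail bound for supermartingales whose increments lie in intervals of a common
length. It is normally proved by estimating an exponential moment.

We show that the inequality, with its exact constants, follows from itself by
induction on the size of the deviation. The inductive step reweights one
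increment, deletes it, and applies Markov's inequality to the plain sum. There
is no moment generating function, no convexity, and no parameter to choose. The
same induction handles intervals that are chosen by an adaptive adversary with a
fixed total budget.
\end{abstract}

\section{Introduction}

Let $X$ be a sum of random variables in $[0,1]$, with $\E[X]\le\mu$ for some
$\mu>0$, and let $t>0$. Markov's inequality and, for independent summands, the
multiplicative Chernoff bound give respectively
\[
\Pr[X\ge\mu+t]\le\frac{\mu}{\mu+t}
\qquad\text{and}\qquad
\Pr[X\ge\mu+t]\le\exp\left(-\frac{t^2}{2\mu+t}\right).
\]

\paragraph{Replacing independence by a martingale condition.}
In a randomized algorithm, each summand typically depends on the earlier ones.
The main theorem of Kuszmaul and Qi \cite[Theorem 5]{KQ} says that the Chernoff
bound survives such dependence. They used it to repair the analysis of
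contention in randomized work stealing.

\begin{restatable}{theorem}{MAINTHM}\label{thm:main}
Fix real numbers $c>0$ and $a_1,\ldots,a_n$, and put $\mu=\sum_i a_i$. If
$Z_0,\ldots,Z_n$ is a supermartingale with $Z_i-Z_{i-1}\in[-a_i,\,c-a_i]$ for
each $i$, then every $\delta>0$ satisfies
\[
\Pr[Z_n-Z_0\ge\delta\mu]\le\exp\left(-\frac{\delta^2\mu}{(2+\delta)c}\right).
\]
\end{restatable}

Applications usually call for the following form.

\begin{restatable}{cor}{MAINCOR}\label{cor:main}
Fix real numbers $c>0$ and $a_1,\ldots,a_n$, and put $\mu=\sum_i a_i$. If
$X_i\in[0,c]$ and $\E[X_i\mid X_1,\ldots,X_{i-1}]\le a_i$ for each $i$, then
every $\delta>0$ satisfies
\[
\Pr\Big[\sum_i X_i\ge(1+\delta)\mu\Big]\le
\exp\left(-\frac{\delta^2\mu}{(2+\delta)c}\right).
\]
\end{restatable}

\paragraph{This paper: a first-moment proof.}
Take $c=1$, and let $p(t)$ be the supremum of $\Pr[\sum_i X_i\ge\mu+t]$ over all
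processes whose conditional means, given the past, are at most $a_1,\ldots,a_n$.
Our proof amounts to the recursion
\begin{equation}\label{eq:idea}
p(t)\le\frac{\mu}{\mu+t}\;p(t-1)\qquad(t>0).
\end{equation}
Markov's inequality charges step $i$ its whole mean, which is at most $a_i$. But
step $i$ needs to be charged only when the \emph{other} steps add up to at least
$\mu+t-1$. However we bias the outcome of step $i$, the other steps still
satisfy the hypotheses. So the charge drops to $a_i\,p(t-1)$, and summing over
$i$ gives \eqref{eq:idea}.

The recursion also explains the shape of the bound. The Markov factor
$\mu/(\mu+t)$ is at most $\exp(-2t/(2\mu+t))$, and the numerator $2t$ is enough
to raise $(t-1)^2$ to $t^2$. Section~\ref{sec:main} gives the complete proof,
and Section~\ref{sec:compare} compares it with the earlier ones.

\paragraph{Extensions.}
The induction also gives the sharper bound
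$(e^\delta/(1+\delta)^{1+\delta})^{\mu/c}$ noted in \cite{KQ}. In
Section~\ref{sec:adv} we use it to prove the adversarial theorem
\cite[Theorem 10]{KQ}, in which each $a_i$ may depend on the past as long as
$\sum_i a_i\le\mu$. We do not treat the separate lower tail statements in the
appendix of \cite{KQ}.

\subsection{Related Work}

The inequalities in this paper are known, and our contribution is the proof.
Bounds of this type go back to Freedman \cite{F73,F75}, and Koufogiannakis and
Young \cite[Lemma 10]{KY} give a version with stopping times. These works, like
\cite{KQ}, use exponential moments. Kuszmaul \cite{K25} gives a combinatorial
proof of an adaptive Bennett inequality, at the price of constant factors in the
exponent. Storopoli \cite{S26} determines the exact worst-case tails in the
adversarial setting by a much longer analysis. Mulzer \cite{M18} surveys proofs
for independent variables.

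The closest argument to ours is that of Arratia and Baxendale \cite{AB}, who
build on Ghosh and Goldstein \cite{GG}. They consider a variable $X\ge0$ of mean
$\mu$ whose size-biased version can be coupled to lie below $X+1$, such as a sum
of independent variables in $[0,1]$. They show that
\begin{equation}\label{eq:AB}
k\Pr[X\ge k]\le\mu\Pr[X\ge k-1],
\end{equation}
and they iterate this to get a product bound \cite[Lemma 2.1 and Theorem
1.1]{AB}. The idea of iterating Markov's inequality in this way comes from their
paper, and biasing a sum through one summand is a standard device in Stein's
method \cite{GR}. Inequality \eqref{eq:AB} is false in the setting of
Corollary~\ref{cor:main} (see Section~\ref{sec:why}). We add three things: the
observation that it holds for the \emph{worst-case} tail, an induction that
leads directly to the closed form, and a way to choose the biased step against
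an adaptive adversary.

For fixed $a_i$, unrolling the recursion gives the same product as the method of
elementary symmetric polynomials of Schmidt, Siegel and Srinivasan \cite{SSS}
(see also \cite{IK,LL,SSV}). Section~\ref{sec:main} can thus be read as a
recursive relative of that method.

\section{Multiplicative Azuma by Induction}\label{sec:main}

We recall the two statements to be proved.

\MAINTHM*

\MAINCOR*

For a fixed $\mu>0$, write the target bound as
\[
f(t)=\exp\left(-\frac{t^2}{2\mu+t}\right)\ \text{ for } t>0,
\qquad f(t)=1\ \text{ for } t\le0 .
\]
We need one numerical fact about it.

\begin{lemma}\label{lem:f}
For every $t>0$, we have $\mu f(t-1)\le(\mu+t)f(t)$.
\end{lemma}

\begin{proof}
Let $x=t/(2\mu+t)\in(0,1)$. We have
$f(t-1)\le\exp\big(-\frac{t^2-2t}{2\mu+t}\big)=e^{2x}f(t)$, since $t^2-2t$ is
negative when $t\le1$ and is always less than $(t-1)^2$. Comparing power series
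term by term,
\begin{equation}\label{eq:series}
e^{2x}\le1+2x+2x^2+2x^3+\cdots=\frac{1+x}{1-x}=\frac{\mu+t}{\mu}.
\end{equation}
The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Rescale so that $c=1$. Let $X_i=Z_i-Z_{i-1}+a_i$, let $X=\sum_i X_i$, and let
$F_i=\sigma(Z_0,\ldots,Z_i)$ be the history up to step $i$. For every $j$,
\begin{equation}\label{eq:hyp}
X_j\in[0,1]\text{ is $F_j$-measurable}
\qquad\text{and}\qquad \E[X_j\mid F_{j-1}]\le a_j .
\end{equation}
In particular $a_j\ge0$. The theorem is trivial if $\mu=0$, so assume $\mu>0$.
We show that, for any probability measure and filtration, \eqref{eq:hyp} implies
\begin{equation}\label{eq:goal}
\Pr[X\ge\mu+t]\le f(t).
\end{equation}
The theorem is the case $t=\delta\mu$. We induct on $\lceil t\rceil$. There is
nothing to prove for $t\le0$, so let $t>0$ and let $B$ be the event
$X\ge\mu+t$.

\medskip\noindent\textbf{Reweight one step.}
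Let $L_i=X_i/\E[X_i\mid F_{i-1}]$, with $0/0=1$. Almost surely $L_i\ge0$,
$\E[L_i\mid F_{i-1}]=1$, and $X_i\le a_iL_i$. Hence $Q_i[S]=\E[L_i\one_S]$ is a
probability measure. Under $Q_i$, condition \eqref{eq:hyp} still holds for every
$j\ne i$; that is,
\[
\E\big[L_i\one_S\,(X_j-a_j)\big]\le0\qquad\text{for all } S\in F_{j-1}.
\]
Indeed, if $j<i$ then conditioning on $F_{i-1}$ removes the factor $L_i$, and if
$j>i$ then $L_i\one_S$ is a nonnegative factor determined by $F_{j-1}$.

\medskip\noindent\textbf{Delete it.}
Replace $X_i$ by $0$, keeping the filtration. The new sequence satisfies all of
\eqref{eq:hyp} under $Q_i$, and on $B$ its sum is at least $\mu+t-1$. By
induction, $Q_i[B]\le f(t-1)$.

\medskip\noindent\textbf{Apply Markov's inequality.}
We now have
\[
(\mu+t)\Pr[B]\;\le\;\sum_i\E[X_i\one_B]\;\le\;\sum_i a_i\,Q_i[B]
\;\le\;\mu f(t-1),
\]
and Lemma~\ref{lem:f} gives $\Pr[B]\le f(t)$.
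\end{proof}

\begin{remark}
The proof uses only Lemma~\ref{lem:f} and the fact that $f(t)=1$ for $t\le0$. So
we may replace $f$ by the product
\[
g(t)=\prod_{j\in\mathbb{Z},\ 0\le j<t}\frac{\mu}{\mu+t-j},
\]
which satisfies the lemma with equality. Since $\ln(1+s/\mu)$ increases with
$s$, we have $-\ln g(t)\ge\int_0^t\ln(1+s/\mu)\,ds$ for $t>0$. Evaluating at
$t=\delta\mu$ and undoing the scaling gives
\[
\Pr[Z_n-Z_0\ge\delta\mu]\le
\left(\frac{e^\delta}{(1+\delta)^{1+\delta}}\right)^{\mu/c}.
\]
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Apply Theorem~\ref{thm:main} to $Z_i=\sum_{j\le i}(X_j-a_j)$.
\end{proof}

\section{Comparing the Proofs}\label{sec:compare}

Nothing in this section is needed for the proofs. We take $c=1$ throughout.

\subsection{The Exponential-Moment Proof}

The shortest earlier proof that we know is the textbook Chernoff argument with
conditional expectations inserted. It is a compressed form of the proof in
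\cite{KQ}. Starting from \eqref{eq:hyp}, it runs as follows.
\begin{enumerate}
\item Introduce a parameter $z>1$ and the auxiliary variable $z^X$.
\item By convexity, $z^{X_i}\le1+(z-1)X_i$.
\item By $1+y\le e^y$, deduce that $\E[z^{X_i}\mid F_{i-1}]\le e^{(z-1)a_i}$.
\item By induction on $n$ and Markov's inequality,
$\Pr[X\ge(1+\delta)\mu]\le e^{(z-1)\mu}z^{-(1+\delta)\mu}$.
\item Optimize, or guess, $z=1+\delta$.
\item Simplify using $\ln(1+\delta)\ge2\delta/(2+\delta)$.
\end{enumerate}
Step 2 can be merged into Step 6 by working with $\prod_i(1+\delta X_i)$. One
must then still find this auxiliary variable, bound its mean from above, and
bound its value from below.

Our proof keeps an induction, Markov's inequality, and the estimate in Step 6,
which is \eqref{eq:series} with $t=\delta\mu$. It replaces Steps 1, 2, 3 and 5
by one observation that involves no estimate: reweighting a step does not affect
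the hypothesis on the other steps. The two proofs are of comparable length when
written tersely, so the simplification is in the number of ingredients.

The one remaining estimate cannot be weakened, because the theorem implies it.
Apply Corollary~\ref{cor:main} to $n$ independent indicators of mean $\mu/n$,
where $k=(1+\delta)\mu$ is an integer. Letting $n\to\infty$ gives
$e^{-\mu}\mu^k/k!\le\exp(-\delta^2\mu/(2+\delta))$. Letting $k\to\infty$ with
$\delta$ fixed, Stirling's formula gives
$(1+\delta)\ln(1+\delta)-\delta\ge\delta^2/(2+\delta)$. This rearranges to
$\ln(1+\delta)\ge2\delta/(2+\delta)$.

\subsection{Why a Size-Bias Coupling Is Not Enough}\label{sec:why}

One might hope to quote \eqref{eq:AB} for the given process. Let $X_1$ be
uniform on $\{0,1\}$ and let $X_2=X_1$. The hypotheses of
Corollary~\ref{cor:main} hold with $a_1=1/2$ and $a_2=1$, so $\mu=3/2$. Yet
\[
2\Pr[X\ge2]=1>\tfrac34=\mu\Pr[X\ge1].
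\]
Biasing $X_1$ changes the distribution of $X_2$, so the remaining steps can no
longer be compared with the original process. They do still satisfy
\eqref{eq:hyp}. This is why the induction runs over all processes at once, and
why it needs no coupling.

\section{The Adversarial Inequality}\label{sec:adv}

We now let the intervals depend on the past. The next two statements are Theorem
10 and Corollary 11 of \cite{KQ}, with the corollary phrased in terms of a
filtration.

\begin{theorem}\label{thm:adv}
Fix real numbers $c>0$ and $\mu$. Consider a supermartingale $Z_0,\ldots,Z_n$
for a filtration $(F_i)$, and $F_{i-1}$-measurable random variables $A_i$. If
$Z_i-Z_{i-1}\in[-A_i,\,c-A_i]$ for each $i$ and $\sum_iA_i\le\mu$ almost surely,
then every $\delta>0$ satisfies
\[
\Pr[Z_n-Z_0\ge\delta\mu]\le\exp\left(-\frac{\delta^2\mu}{(2+\delta)c}\right).
\]
\end{theorem}

\begin{cor}\label{cor:adv}
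Fix real numbers $c>0$ and $\mu$. If $X_1,\ldots,X_n\in[0,c]$ are adapted to a
filtration $(F_i)$ and $\sum_i\E[X_i\mid F_{i-1}]\le\mu$ almost surely, then
every $\delta>0$ satisfies
\[
\Pr\Big[\sum_iX_i\ge(1+\delta)\mu\Big]\le
\exp\left(-\frac{\delta^2\mu}{(2+\delta)c}\right).
\]
\end{cor}

Think of $\mu$ as a budget from which the adversary pays for each conditional
mean. The share of step $i$ is no longer known in advance. We therefore fix a
\emph{point of the budget}, and reweight whichever step spends it.

\begin{lemma}\label{lem:adv}
Let $X_1,\ldots,X_n\in[0,1]$ be adapted to $(F_i)$. Put
$m_i=\E[X_i\mid F_{i-1}]$ and $M=\sum_i(X_i-m_i)$. If $\mu>0$ and
$\sum_im_i\le\mu$ almost surely, then $\Pr[M\ge t]\le f(t)$ for every real $t$.
\end{lemma}

\begin{proof}
We again induct on $\lceil t\rceil$, the case $t\le0$ being trivial. Let $t>0$,
let $B$ be the event $M\ge t$, and let $L_i=X_i/m_i$ with $0/0=1$.

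\medskip\noindent\textbf{Reweight one step.}
Fix $u\in(0,\mu]$, and let $J_i$ be the indicator of the event
\[
m_1+\cdots+m_{i-1}<u\le m_1+\cdots+m_i .
\]
Each $J_i$ is $F_{i-1}$-measurable, and at most one of them equals $1$. The
factor $\ell_i=1-J_i+J_iL_i$ is nonnegative and $F_i$-measurable, with
$\E[\ell_i\mid F_{i-1}]=1$. So $W_u=\ell_1\cdots\ell_n$ has mean $1$, and
$Q_u[S]=\E[W_u\one_S]$ is a probability measure.

\medskip\noindent\textbf{Delete it.}
Let $X'_j=(1-J_j)X_j$, and note that $\ell_jX'_j=X'_j\le X_j$. For
$S\in F_{j-1}$, successive conditioning gives
\[
\E[W_uX'_j\one_S]=\E[\ell_1\cdots\ell_j\,X'_j\one_S]
\le\E[\ell_1\cdots\ell_{j-1}\,m_j\one_S]=\E[W_um_j\one_S].
\]
Thus, under $Q_u$, the conditional mean $m'_j$ of $X'_j$ given $F_{j-1}$ is at
most $m_j$. It follows that $\sum_jm'_j\le\mu$ and $\sum_j(X'_j-m'_j)\ge M-1$
hold $Q_u$-almost surely. By induction, $Q_u[B]\le f(t-1)$.

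\medskip\noindent\textbf{Apply Markov's inequality.}
As a function of $u$, the weight $W_u$ equals $L_i$ on an interval of length
$m_i$ for each $i$, and equals $1$ on the rest of $(0,\mu]$. Hence
$\int_0^\mu W_u\,du=\mu+\sum_im_i(L_i-1)=\mu+M$. Exchanging the integral with
the expectation,
\[
(\mu+t)\Pr[B]\;\le\;\E[(\mu+M)\one_B]\;=\;\int_0^\mu Q_u[B]\,du
\;\le\;\mu f(t-1),
\]
and Lemma~\ref{lem:f} gives $\Pr[B]\le f(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adv}]
Rescale so that $c=1$, and let $X_i=Z_i-Z_{i-1}+A_i\in[0,1]$. Then
$0\le m_i\le A_i$, so $0\le\sum_im_i\le\mu$ and $Z_n-Z_0\le M$. The case $\mu=0$
is trivial. Otherwise apply Lemma~\ref{lem:adv} with $t=\delta\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adv}]
Apply Theorem~\ref{thm:adv} with $A_i=\E[X_i\mid F_{i-1}]$ and
$Z_i=\sum_{j\le i}(X_j-A_j)$, noting that $Z_n-Z_0\ge\sum_iX_i-\mu$.
\end{proof}

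\begin{thebibliography}{99}

\bibitem{AB} R. Arratia and P. Baxendale. Bounded size bias coupling: a Gamma
function bound, and universal Dickman-function behavior. \emph{Probability
Theory and Related Fields}, 162, 2015. arXiv:1306.0157.

\bibitem{F73} D. A. Freedman. Another note on the Borel--Cantelli lemma and the
strong law, with the Poisson approximation as a by-product. \emph{Annals of
Probability}, 1(6):910--925, 1973.

\bibitem{F75} D. A. Freedman. On tail probabilities for martingales.
\emph{Annals of Probability}, 3(1):100--118, 1975.

\bibitem{GG} S. Ghosh and L. Goldstein. Concentration of measures via
size-biased couplings. \emph{Probability Theory and Related Fields}, 149, 2011.
arXiv:0906.3886.

\bibitem{GR} L. Goldstein and Y. Rinott. Multivariate normal approximations by
Stein's method and size bias couplings. \emph{Journal of Applied Probability},
33(1):1--17, 1996.

\bibitem{IK} R. Impagliazzo and V. Kabanets. Constructive proofs of
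concentration bounds. In \emph{APPROX-RANDOM}, pages 617--631, 2010.

\bibitem{KY} C. Koufogiannakis and N. E. Young. A nearly linear-time PTAS for
explicit fractional packing and covering linear programs. \emph{Algorithmica},
70, 2014. arXiv:0801.1987.

\bibitem{K25} W. Kuszmaul. A simple and combinatorial approach to proving
Chernoff bounds and their generalizations. arXiv:2501.03488, 2025.

\bibitem{KQ} W. Kuszmaul and Q. Qi. The multiplicative version of Azuma's
inequality, with an application to contention analysis. arXiv:2102.05077, 2021.

\bibitem{LL} N. Linial and Z. Luria. Chernoff's inequality: a very elementary
proof. arXiv:1403.7739, 2014.

\bibitem{M18} W. Mulzer. Five proofs of Chernoff's bound with applications.
arXiv:1801.03365, 2018.

\bibitem{SSV} M. Saks, A. Srinivasan, and R. Valieva. Concentration from product
moments via an additional element of randomness. arXiv:2608.04125, 2026.

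\bibitem{SSS} J. P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff--Hoeffding
bounds for applications with limited independence. \emph{SIAM Journal on
Discrete Mathematics}, 8(2):223--250, 1995.

\bibitem{S26} J. Storopoli. Sharp tail bounds for adapted sums in terms of their
compensators. arXiv:2612.33035, 2026.

\end{thebibliography}

\end{document}
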